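# A bundle–Newton method for second-order stationarity with logarithmic dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonconvex functions on $\mathbb R^N$ that are bounded below and have a Lipschitz gradient, with no continuity assumption on the Hessian. A randomized method is given that finds a point with small gradient, together with a bundle of nearby Hessians whose mean is almost positive semidefinite. For fixed tolerances and problem constants it needs $O(\log N)$ evaluations on average. Every randomized method with a local oracle needs $\Omega(\log N/\log\log N)$ evaluations, which confirms a conjecture of Guan and So. In exact arithmetic, $O(\log^3N)$ gradients suffice without any Hessians. For a nondifferentiable maximum of $m$ functions with bounded gradients and bounded Lipschitz Hessians, the same condition is attained for the Moreau envelope with $O(m\log^2N)$ evaluations of an active piece. The Lipschitz constant of the Hessians enters only through its logarithm.

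*Keywords:* Nonsmooth minimization; Bundle methods; Second-order stationarity; Oracle complexity; Lower bounds

## 1. Introduction

Let $f:\mathbb R^N\to\mathbb R$, $N\ge2$, have an $L$-Lipschitz gradient, and let $x_0$ satisfy $f(x_0)-\inf f\le\Delta$. The Hessian $G(y)$, meaning the derivative of $\nabla f$ at $y$, exists for almost all $y$ and satisfies $\|G(y)\|\le L$. We assume that it can be evaluated wherever it exists. It may jump across any number of surfaces, as it does for penalty functions, augmented Lagrangians and Moreau envelopes.

The bundle–Newton method of Lukšan and Vlček (1998) uses information of this kind. It collects Hessians at trial points and maintains a convex combination of their damped versions, the aggregate matrix (see their Lemma 3.1). That matrix is made positive definite before it is used. Negative curvature is thus discarded, and their global convergence theorem gives only first-order stationarity. We ask whether the aggregate matrix can itself be driven to positive semidefiniteness, just as the aggregate subgradient is driven to zero, and at what cost.

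Let $\mathcal H_\delta(x)$ be the closed convex hull of the Hessians $G(y)$ with $|y-x|\le\delta$. We call $x$ *$(\gamma,\varepsilon,\delta)$-stationary* if

$$|\nabla f(x)|\le\gamma\quad\text{and}\quad W\succeq-\varepsilon I\ \text{ for some }W\in\mathcal H_\delta(x).\tag{1}$$

This is a second-order version of the notion of Goldstein (1977). If the Hessian happens to be $H$-Lipschitz, (1) gives $G(x)\succeq-(\varepsilon+H\delta)I$. Throughout, $\gamma,\delta>0$, $0<\varepsilon\le L$, and

$$\kappa=L/\varepsilon,\qquad \ell=\ln(N+1),\qquad D=\Delta+\varepsilon\delta^2 .$$

We determine how the cost of attaining (1) depends on $N$, up to a factor $\log\log N$.

* A point satisfying (1), with an explicit matrix $W$, is found with $O(L^2D\ell/(\varepsilon^3\delta^2))$ Hessians and a dimension-free number of gradients, both in expectation (Theorem 3.3).
* For certain absolute values of $L,\Delta,\gamma,\varepsilon,\delta$, every randomized method needs $\Omega(\log N/\log\log N)$ calls to any local oracle (Theorem 6.2).

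The upper bound extends in two directions, with success probability at least $2/3$ and polylogarithmic dependence on $N$. Theorem 4.4 uses only gradients, in exact arithmetic. It applies to the Moreau envelope of any closed weakly convex function that is bounded below and whose proximal map can be evaluated. Theorem 5.4 treats the envelope of a finite maximum of smooth functions with bounded derivatives, using only the oracle of Lukšan and Vlček.

Later work on bundle–Newton methods has concentrated on local rates (Lewis and Wylie, 2019; Gebken and Ulbrich, 2026). First-order Goldstein stationarity can be attained with a dimension-free number of evaluations (Zhang et al., 2020; Cutkosky et al., 2023). If the Hessian is $H$-Lipschitz, second-order stationarity is dimension-free with Hessians (Nesterov and Polyak, 2006) and polylogarithmic in $N$ with gradients (Jin et al., 2017). These bounds are polynomial in $H$. Smoothing our function over a ball of radius $\delta$ gives $H$ of order $L\sqrt N/\delta$, so that route leads to bounds polynomial in $N$.

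The closest work is that of Guan and So (2026a), who compute Goldstein second-order stationary points of functions with Lipschitz gradient at a cost that depends on the dimension. Their Conjecture 6.1 states that no randomized method is dimension-free, and Theorem 6.2 confirms it. The hardness of the deterministic problem is studied in Guan and So (2026b). The logarithmic lower bounds for eigenvector computation of Simchowitz et al. (2018) concern matrix–vector products and do not apply when whole Hessians are available.

Our method builds on the idea of Cutkosky et al. (2023) of letting an online learning rule choose the steps. Here the rule chooses the *covariance* of a Gaussian step. The rule itself is the matrix exponential update of Tsuda et al. (2005) and Arora and Kale (2007).

Section 2 derives the method and Section 3 establishes its convergence and complexity. Sections 4 and 5 deal with finite differences and with minimax functions. Section 6 contains the lower bound.

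We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\nu(W)=\max[0,-\lambda_{\min}(W)]$. The letter $\zeta$ always denotes a standard Gaussian vector in $\mathbb R^N$.

## 2. Derivation of the method

A direction of negative curvature of one Hessian is of little use, since the curvature may change sign after an arbitrarily short distance. Suppose, however, that the second condition in (1) fails. By the minimax theorem there is then a matrix $\Sigma\succeq0$ of trace one such that

$$\operatorname{tr}(\Sigma G(y))<-\varepsilon\quad\text{for almost all }y\text{ with }|y-x|\le\delta .$$

A diffusion with covariance $\Sigma$ therefore decreases $f$ on average while it stays in the ball. We do not know $\Sigma$, so we learn it from the aggregate of the Hessians met along the way.

**Algorithm 2.1**

*Step 0 (Initialization).* Set $x=x_0$ and

$$T=\lceil64\kappa^2\ell\rceil,\qquad \eta=\varepsilon/(8L^2),\qquad h=\delta/(2\sqrt T).$$

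*Step 1 (Gradient steps).* While $|\nabla f(x)|>\gamma$, replace $x$ by $x-\nabla f(x)/L$.

*Step 2 (Bundle generation).* Set $z_1=x$ and $S_1=0$. For $t=1,\dots,T$, let

$$Z_t=1+\operatorname{tr}e^{-\eta S_t},\qquad \Sigma_t=e^{-\eta S_t}/Z_t .\tag{2}$$

Draw independently $\xi_t\sim\mathcal N(0,\Sigma_t)$ and $s_t$ uniform in $(0,1)$, and set

$$y_t=z_t+h\sqrt{s_t}\,\xi_t,\qquad z_{t+1}=z_t+h\xi_t,\qquad G_t=G(y_t),\qquad S_{t+1}=S_t+G_t .$$

*Step 3 (Stopping criterion).* Set $W=S_{T+1}/T$. If $W\succeq-\varepsilon I$ and $|y_t-x|\le\delta$ for all $t$, return $x$ and $W$. Otherwise set $x=z_{T+1}$ and go to Step 1.

One pass through Steps 1–3 is called a *round*, and the point $x$ used in Step 2 is its *centre*. Since $\Sigma_t$ is positive definite, $G(y_t)$ exists almost surely. A returned point satisfies (1), and the bundle certifies this.

The term $1$ in $Z_t$ lets the steps shrink when the aggregate matrix is positive definite. For this reason no line search or function value is needed. Each inner step takes one symmetric eigenvalue decomposition.

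The factor $\sqrt{s_t}$ is chosen so that the quadratic model has no error on average.

**Lemma 2.2.** *Let $\Sigma\succ0$, and let $\xi\sim\mathcal N(0,\Sigma)$ and $s$, uniform in $(0,1)$, be independent. Then for every $z$*

$$\mathbb Ef(z+h\xi)-f(z)=\tfrac12h^2\,\mathbb E\operatorname{tr}\big(\Sigma\,G(z+h\sqrt s\,\xi)\big).$$

**Proof.** The function $u(r)=\mathbb Ef(z+h\sqrt r\,\xi)$ is continuous on $[0,1]$. Gaussian integration by parts applies to the Lipschitz map $\nabla f$, so for $r>0$

$$u'(r)=\frac h{2\sqrt r}\,\mathbb E\,\xi^{\mathrm T}\nabla f(z+h\sqrt r\,\xi)=\frac{h^2}2\,\mathbb E\operatorname{tr}\big(\Sigma\,G(z+h\sqrt r\,\xi)\big).$$

Integration over $(0,1)$ gives the result. □

## 3. Global convergence

We begin with the standard estimate for the matrix exponential update.

**Lemma 3.1.** *Let $G_1,\dots,G_T$ be any symmetric matrices of norm at most $L$, and define $S_t,\Sigma_t,W$ as in Algorithm 2.1. Then*

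$$\frac1T\sum_{t=1}^T\operatorname{tr}(\Sigma_tG_t)\le\frac\varepsilon4-\nu(W).$$

**Proof.** Since $\eta L\le1$, we have $e^{-\eta G_t}\preceq(1+\eta^2L^2)I-\eta G_t$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, yields

$$Z_{t+1}\le Z_t\big(1-\eta\operatorname{tr}(\Sigma_tG_t)+\eta^2L^2\big).$$

Moreover $\ln Z_1=\ell$ and $\ln Z_{T+1}\ge\eta T\nu(W)$. Taking logarithms and summing,

$$\eta T\nu(W)\le\ell-\eta\sum_t\operatorname{tr}(\Sigma_tG_t)+\eta^2L^2T .$$

Divide by $\eta T$, and use $\eta L^2=\varepsilon/8$ and $\ell/(\eta T)\le\varepsilon/8$. □

**Lemma 3.2.** *Condition on the history up to the start of Step 2 of a round, and let $p$ be the probability of stopping in this round. Then*

$$\mathbb Ef(z_{T+1})-f(x)\le\tfrac18\varepsilon\delta^2\big(p-\tfrac12\big).$$

**Proof.** As $h^2T=\delta^2/4$, Lemmas 2.2 and 3.1 give

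$$\mathbb Ef(z_{T+1})-f(x)\le\tfrac18\delta^2\big(\tfrac14\varepsilon-\mathbb E\nu(W)\big).$$

The sequence $z_t-x$ is a martingale, and $\mathbb E|z_{T+1}-x|^2\le\delta^2/4$ because $\operatorname{tr}\Sigma_t\le1$. By Doob's inequality, all $z_t$ lie within $\delta$ of $x$ with probability at least $3/4$. In that event so do all $y_t$, since $y_t\in[z_t,z_{t+1}]$. The algorithm then either stops or has $\nu(W)>\varepsilon$. Hence $\mathbb E\nu(W)\ge\varepsilon(3/4-p)$. □

**Theorem 3.3.** *Let $f$ have an $L$-Lipschitz gradient and let $f(x_0)-\inf f\le\Delta$. Then Algorithm 2.1 stops almost surely at a $(\gamma,\varepsilon,\delta)$-stationary point. The expected numbers of Hessian and gradient evaluations are at most*

$$\frac{1040\,L^2D\ln(N+1)}{\varepsilon^3\delta^2}\qquad\text{and}\qquad\frac{2LD}{\gamma^2}+\frac{16D}{\varepsilon\delta^2},$$

*respectively.*

**Proof.** Truncate the run after $k$ rounds. Let $R_k$ be the number of rounds executed and $n_k$ the number of gradient steps. Each gradient step decreases $f$ by at least $\gamma^2/(2L)$. The algorithm stops at most once, so the sum of the conditional stopping probabilities over the executed rounds has expectation at most one. Summing Lemma 3.2 over these rounds, we obtain

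$$-\Delta\le-\frac{\gamma^2}{2L}\mathbb En_k+\frac{\varepsilon\delta^2}8\Big(1-\frac12\mathbb ER_k\Big).$$

Thus $\mathbb ER_k\le16D/(\varepsilon\delta^2)$ and $\mathbb En_k\le2LD/\gamma^2$. Let $k\to\infty$. A round uses $T\le65\kappa^2\ell$ Hessians, and one gradient more than it has gradient steps. □

The set $\partial^2f(x)=\bigcap_{\delta>0}\mathcal H_\delta(x)$ is the generalized Hessian of Hiriart-Urruty et al. (1984).

**Corollary 3.4.** *Let $x_i$ be returned by Algorithm 2.1 with tolerances $(\gamma_i,\varepsilon_i,\delta_i)\to0$. Then every accumulation point $\bar x$ of $\{x_i\}$ satisfies $\nabla f(\bar x)=0$, and $\partial^2f(\bar x)$ contains a positive semidefinite matrix.*

**Proof.** Pass to a subsequence along which $x_i\to\bar x$ and the bounded matrices $W_i$ converge to some $\bar W$. Then $\nabla f(\bar x)=0$ and $\bar W\succeq0$. For every $\delta>0$ we eventually have $W_i\in\mathcal H_\delta(\bar x)$, and this set is closed. □

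## 4. Finite difference approximation

Lukšan and Vlček report that difference approximations which ignore the discontinuities performed about as well as exact Hessians. We prove a result of this kind for every function with Lipschitz gradient. No full matrix is formed, since that would take $N$ gradients.

Let $f_\sigma(x)=\mathbb Ef(x+\sigma\zeta)$. This function has an $L$-Lipschitz gradient, $\nabla^2f_\sigma(x)=\mathbb EG(x+\sigma\zeta)$, and

$$|f_\sigma-f|\le\tfrac12L\sigma^2N,\qquad|\nabla f_\sigma-\nabla f|\le L\sigma\sqrt N,\qquad\|\nabla^2f_\sigma(x)-\nabla^2f_\sigma(y)\|\le\frac L\sigma|x-y|.\tag{3}$$

The last inequality holds because $\mathcal N(x,\sigma^2I)$ and $\mathcal N(y,\sigma^2I)$ have total variation distance at most $|x-y|/(2\sigma)$. Fix $\sigma>0$ with

$$\sigma\sqrt N\le\min[\delta/\sqrt\kappa,\ \gamma/(8L)],\tag{4}$$

and write $F=f_\sigma$. Then $F(x_0)-\inf F\le D$.

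An *inexact run* consists of $K=\lceil16D/(\varepsilon\delta^2)\rceil$ rounds without the stopping test. It returns the centre of a uniformly chosen round. Step 1 may use any vector within $\gamma/8$ of $\nabla f(x)$, both in the test and in the step. In Step 2, $\Sigma_t$ is still defined by (2), but the vectors $\xi_t$ and the symmetric matrices $G_t$ may be generated in any way satisfying the following conditions.

(i) $\|G_t\|\le L$, $\mathbb E|\xi_t|^2\le4$, and $\xi_t$ has mean zero given the past.

(ii) $\mathbb E[F(z_{t+1})-F(z_t)]\le\frac12h^2\big(\mathbb E\operatorname{tr}(\Sigma_tG_t)+\varepsilon/4\big)$.

(iii) There is a random absolutely continuous probability measure $\mu_t$ such that

$$\mathbb E\Big\|G_t-\int G\,d\mu_t\Big\|\le\varepsilon/4,\qquad\mathbb E\,\mu_t\{y:|y-y_t|>\delta\}\le1/\kappa .$$

**Lemma 4.1.** *An inexact run returns a $(2\gamma,13\varepsilon,5\delta)$-stationary point of $f$ with probability at least $2/3$. The expected number of approximate gradients used in Step 1 is at most $K+9LD/\gamma^2$.*

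**Proof.** A vector $g$ used in Step 1 is within $\gamma/4$ of $\nabla F(x)$. If $|g|>\gamma$, the step therefore decreases $F$ by at least $|g|^2/(2L)-\gamma|g|/(4L)\ge\gamma^2/(4L)$. Let $n$ be the number of these steps, and let $W$ belong to the chosen round. By (ii) and Lemma 3.1,

$$-D\le-\frac{\gamma^2}{4L}\mathbb En+\frac{K\delta^2}8\Big(\frac\varepsilon2-\mathbb E\nu(W)\Big).$$

Hence $\mathbb E\nu(W)\le\varepsilon$ and $\mathbb En\le9LD/\gamma^2$.

The returned centre satisfies $|\nabla f(x)|\le2\gamma$. By (i) and Doob's inequality, all points $y_t$ of its round lie within $4\delta$ of $x$ with probability at least $15/16$. In that event, replace $G(y)$ in the integrals of (iii) by a fixed element of $\mathcal H_{5\delta}(x)$ whenever $|y-y_t|>\delta$, and average over $t$. This gives $W'\in\mathcal H_{5\delta}(x)$ with

$$\nu(W')\le\nu(W)+\frac1T\sum_t\Big(\Big\|G_t-\int G\,d\mu_t\Big\|+2L\,\mu_t\{|y-y_t|>\delta\}\Big).$$

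The right side has expectation at most $13\varepsilon/4$, so it exceeds $13\varepsilon$ with probability at most $1/4$. Finally, $1-1/16-1/4>2/3$. □

The next construction uses the fact that a Lipschitz map is nearly affine at most locations and scales (Dorronsoro, 1985; for the heat flow form, see Hytönen and Naor, 2019).

Fix an integer $J\ge4$ and put $\sigma_j=\sigma J^{-j}$. Given $y$, draw $j$ uniformly from $\{0,\dots,J-1\}$ and set

$$p=y+(\sigma^2-\sigma_j^2)^{1/2}\zeta,\qquad M=\nabla^2f_{\sigma_j}(p).\tag{5}$$

Only $j$ and $p$ are stored. Whenever a product $Mv$ with $v\ne0$ is required, draw a fresh $\zeta'$ and use

$$Q(v)=\frac{\nabla f(p'+\alpha v)-\nabla f(p')}{\alpha},\qquad p'=p+(\sigma_j^2-\sigma_{j+1}^2)^{1/2}\zeta',\qquad\alpha=\frac{\sigma_j}{\sqrt J\,|v|}.$$

We put $Q(0)=0$. Clearly $\|M\|\le L$ and $|Q(v)|\le L|v|$.

**Lemma 4.2.** *We have $\mathbb EM=\nabla^2F(y)$. There is a function $E(j,p)\ge0$ with mean at most $5L\sqrt{N/J}$ such that*

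$$\mathbb E\big[\,|Q(v)-Mv|\ \big|\ j,p\,\big]\le E(j,p)\,|v|\quad\text{for all }v .$$

**Proof.** Let $B$ be a Brownian motion started at $y$. The matrices $M_j=\nabla^2f_{\sigma_j}(B(\sigma^2-\sigma_j^2))$, $0\le j\le J$, are successive conditional expectations of $G(B(\sigma^2))$. They form a martingale with mean $\nabla^2F(y)$ and Frobenius norm at most $L\sqrt N$. Its increments are orthogonal, so

$$\sum_{j<J}\mathbb E\|M_{j+1}-M_j\|^2\le NL^2 .$$

Given $j$, the pair $(p,p')$ is distributed as $B$ at the two corresponding times. Thus $\mathbb EM=\nabla^2F(y)$, and

$$E_0(j,p)=\mathbb E\big[\|\nabla^2f_{\sigma_{j+1}}(p')-M\|\ \big|\ j,p\big]$$

has mean at most $L\sqrt{N/J}$.

Let $|v|=1$. By (3), $Q(v)$ differs from $\int_0^1\nabla^2f_{\sigma_{j+1}}(p'+r\alpha v)v\,dr$ by at most $2L\sigma_{j+1}\sqrt N/\alpha=2L\sqrt{N/J}$. Given $(j,p)$, the laws of $p'+r\alpha v$ and $p'$ have total variation distance at most $J^{-1/2}$. We may therefore take $E=E_0+2LJ^{-1/2}+2L\sqrt{N/J}$. General $v$ follow by homogeneity. □

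We now let $G_t$ be the matrix (5) drawn at $y_t$, with difference quotients $Q_t$. It remains to generate $\xi_t$. We estimate $Z_t$ by random probes, in the manner of Hutchinson (1989).

Put $q=\lceil768\kappa^2\rceil$ and draw $\zeta_0,\dots,\zeta_q$. For each $i$ compute

$$u_0=\zeta_i,\qquad u_k=-\frac\eta{2k}\sum_{r<t}Q_r(u_{k-1})\quad(1\le k\le d),\qquad w_i=\sum_{k=0}^du_k .$$

With an independent random sign, set

$$\xi_t=\pm\,w_0\Big(1+\frac1q\sum_{i=1}^q|w_i|^2\Big)^{-1/2}.\tag{6}$$

Choose $\sigma$ with equality in (4), and let $\Lambda=\ln\big(2N\kappa(1+L\delta/\gamma)\big)$.

**Lemma 4.3.** *There are $d=O(\kappa\Lambda)$ and $J$, depending only on $N,L,\gamma,\varepsilon,\delta$, for which this construction satisfies (i)–(iii).*

**Proof.** For (iii), take $\mu_t=\mathcal N(p,\sigma_j^2I)$. Then $G_t=\int G\,d\mu_t$. The mean of $\mu_t$ given $y_t$ is $\mathcal N(y_t,\sigma^2I)$, so the second part follows from (4) and Markov's inequality.

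*The ideal step.* Let $\xi^*$ be given by (6), with the same sign and with $w_i^*=e^{-\eta S_t/2}\zeta_i$ in place of $w_i$. Given the past and $\zeta_1,\dots,\zeta_q$, its law is $\mathcal N(0,\theta\Sigma_t)$, where

$$\theta^{-1}=\Big(1+\frac1q\sum_{i=1}^q|w_i^*|^2\Big)\Big/Z_t .$$

In an eigenbasis of $S_t$, this is a convex combination of $1$ and of variables distributed as $\chi_q^2/q$. By convexity, $\mathbb E\theta\ge1$ and $\mathbb E\theta^2\le q^2/((q-2)(q-4))$. Hence $\mathbb E(\theta-1)^2\le12/q$, which gives

$$\mathbb E|\theta-1|\le1/(8\kappa),\qquad\mathbb E|\xi^*|^2\le9/8 .$$

Lemma 2.2 applied to $F$ now yields

$$\mathbb E[F(z_t+h\xi^*)-F(z_t)]\le\tfrac12h^2\Big(\mathbb E\operatorname{tr}\big(\Sigma_t\nabla^2F(z_t+h\sqrt{s_t}\,\xi^*)\big)+\frac\varepsilon8\Big).\tag{7}$$

*The approximation error.* Put $a=\eta LT/2\le5\kappa\ell$. We always have $|u_k|\le a^k|\zeta_i|/k!$, and both $|w_i|$ and $|w_i^*|$ are at most $e^a|\zeta_i|$.

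Let $\mathbb E'$ denote expectation given only the current vectors $\zeta_0,\dots,\zeta_q$, which are independent of the past. With $u_k^*=(-\eta S_t/2)^k\zeta_i/k!$, Lemma 4.2 gives

$$\mathbb E'|u_k-u_k^*|\le\frac ak\,\mathbb E'|u_{k-1}-u_{k-1}^*|+5\sqrt{N/J}\,\frac{a^k}{k!}|\zeta_i| .$$

By induction, the left side is at most $5k\sqrt{N/J}\,a^k|\zeta_i|/k!$. The tail of the exponential series is at most $\sum_{k>d}a^k/k!\le2^{-d}e^{2a}$. Therefore

$$\mathbb E'|w_i-w_i^*|\le\beta|\zeta_i|,\qquad\beta=2^{-d}e^{2a}+5ae^a\sqrt{N/J},$$

and consequently $\mathbb E'|w_i-w_i^*|^2\le2e^a\beta|\zeta_i|^2$.

The normalizing factor in (6) is the reciprocal of a Euclidean norm that is at least one. Thus

$$|\xi_t-\xi^*|\le|w_0-w_0^*|+|w_0^*|\Big(\frac1q\sum_{i=1}^q|w_i-w_i^*|^2\Big)^{1/2},$$

and $\mathbb E|\xi_t-\xi^*|^2\le8e^{3a}N^2\beta$. Set

$$\omega=\frac1{8\kappa(4+h/\sigma)} .$$

Since $\ln(1/\omega)=O(\Lambda)$, we can choose $d=O(\kappa\Lambda)$ and then $J$ so that $\mathbb E|\xi_t-\xi^*|^2\le\omega^2$. Together with the random sign, this proves (i).

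*Condition (ii).* The random sign also gives $\mathbb E\,\nabla F(z_t)^{\mathrm T}(\xi_t-\xi^*)=0$. Hence

$$\mathbb E[F(z_t+h\xi_t)-F(z_t+h\xi^*)]\le\tfrac12Lh^2\,\mathbb E\big[|\xi_t-\xi^*|(|\xi_t|+|\xi^*|)\big]\le2Lh^2\omega .$$

By (3), replacing $\xi^*$ by $\xi_t$ changes the expected trace in (7) by at most $Lh\omega/\sigma$. By Lemma 4.2, the new expected trace equals $\mathbb E\operatorname{tr}(\Sigma_tG_t)$. As $4L\omega+Lh\omega/\sigma=\varepsilon/8$, condition (ii) follows. □

**Theorem 4.4.** *Let $f$ have an $L$-Lipschitz gradient and let $f(x_0)-\inf f\le\Delta$. There is a randomized method, using only exact gradients and exact real arithmetic, that returns a $(\gamma,\varepsilon,\delta)$-stationary point with probability at least $2/3$. Its expected number of gradient evaluations is*

$$O\Big(\frac{LD}{\gamma^2}+\frac{\kappa^7\Lambda^3D}{\varepsilon\delta^2}\Big).$$

**Proof.** Apply Lemmas 4.1 and 4.3 with tolerances $(\gamma/2,\varepsilon/13,\delta/5)$. Each of the $KT$ inner steps uses at most $2(q+1)dT$ gradients. □

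The number of evaluations does not depend on $J$, but the difference steps do, and they are extremely small. We make no claim for finite precision.

## 5. Nondifferentiable functions

Let $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $\varphi(x_0)-\inf\varphi\le\Delta$, and suppose that $\varphi+\frac L4|\cdot|^2$ is convex. In this section $f$ is the Moreau envelope

$$f(z)=\min_y\Phi_z(y),\qquad\Phi_z(y)=\varphi(y)+\tfrac L2|y-z|^2,\tag{8}$$

and $P(z)$ is the minimizer. The function $\Phi_z$ is strongly convex with modulus $L/2$, and $f(z)=\frac L2|z|^2-\Phi_0^*(Lz)$. It follows that $P$ is $2$-Lipschitz and that $\nabla f(z)=L(z-P(z))$ is $L$-Lipschitz. Also $f(x_0)-\inf f\le\Delta$. Theorem 4.4 therefore applies, with one exact evaluation of $P$ for each gradient.

Condition (1) for the envelope has a direct meaning for $\varphi$. Wherever $G(z)$ exists,

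$$\varphi(P(z)+v)\ge f(z+v)-\tfrac L2|P(z)-z|^2=\varphi(P(z))+\nabla f(z)^{\mathrm T}v+\tfrac12v^{\mathrm T}G(z)v+o(|v|^2).$$

So (1) describes a family of local quadratic lower models of $\varphi$ at points within $2\delta$ of $P(x)$. Their slopes are at most $\gamma+L\delta$, their matrices have norm at most $L$, and an aggregate of these matrices is almost positive semidefinite.

The use of the envelope to recognize nonsmooth saddle points is due to Davis and Drusvyatskiy (2022) and Davis et al. (2022). The complexity bounds in the latter paper require a Lipschitz Hessian of the envelope near its stationary points. We need no such assumption. It can fail even for the maximum of two quadratics.

We next dispense with the proximal map for minimax problems. Assume that

$$\varphi=\max_{1\le i\le m}\varphi_i,\qquad|\nabla\varphi_i|\le\Gamma,\qquad\|\nabla^2\varphi_i\|\le L/2,\qquad\nabla^2\varphi_i\text{ is }H\text{-Lipschitz},\tag{9}$$

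where $H>0$. At a point $y$, the oracle returns the value, gradient and Hessian of one active function $\varphi_i$. It does not reveal the index $i$.

The first lemma uses the idea of Zhang and Sra (2025) of comparing two iterates at which the same piece is active.

**Lemma 5.1.** *Under (9), a point within distance $r$ of $P(z)$ can be found with $O\big(m\ln(2+\Gamma/(Lr))\big)$ oracle calls.*

**Proof.** Put $y_0=z$, and let $g_j$ be the gradient returned at $y_j$. For $k\ge1$, let $y_k$ and $v_k$ be the minimizer and the minimum of

$$\max_{j<k}\Big[\varphi(y_j)+g_j^{\mathrm T}(y-y_j)-\tfrac L4|y-y_j|^2\Big]+\tfrac L2|y-z|^2 .$$

These models increase with $k$, lie below $\Phi_z$, and are strongly convex with modulus $L/2$. The gaps $\Delta_k=f(z)-v_k$ are therefore nonincreasing, and for $1\le j<k$

$$\Delta_1\le\Gamma^2/L,\qquad\tfrac L4|y_k-P(z)|^2\le\Delta_k,\qquad\tfrac L4|y_k-y_j|^2\le\Delta_j-\Delta_k .$$

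If the same piece is returned at $y_j$ and $y_k$, then

$$\Delta_k\le\Phi_z(y_k)-v_k\le\tfrac L2|y_k-y_j|^2\le2(\Delta_j-\Delta_k).$$

Any $m+1$ consecutive iterates contain such a pair. Thus $\Delta_{k+m}\le\frac23\Delta_k$. □

The second lemma shows that agreement of gradients with high probability controls an entire averaged Hessian, with no loss in the dimension.

**Lemma 5.2.** *Let $\psi$ have an $L_0$-Lipschitz gradient, and let $|\nabla\psi(z+\sigma\zeta)|>\beta$ hold with probability at most $p$. Then*

$$\|\nabla^2\psi_\sigma(z)\|\le\beta/\sigma+3L_0\sqrt p .$$

**Proof.** Fix a unit vector $u$, write $\zeta=\zeta^\perp+su$, and condition on $\zeta^\perp$. The function $a(s)=u^{\mathrm T}\nabla\psi(z+\sigma\zeta)$ is $L_0\sigma$-Lipschitz. The quantity $\sigma u^{\mathrm T}\nabla^2\psi_\sigma(z)u$ is the average over $\zeta^\perp$ of $\mathbb E_sa'(s)=\mathbb E_s[s\,a(s)]$.

Let $p'$ be the conditional probability that $|a(s)|>\beta$. If $p'>1/2$, then $|\mathbb E_sa'|\le L_0\sigma\le3L_0\sigma\sqrt{p'}$. Otherwise $|a(s_0)|\le\beta$ for some $s_0\in[-1,1]$, and so

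$$|a(s)|\le\beta+L_0\sigma(1+|s|)\,\mathbf 1_{\{|a(s)|>\beta\}} .$$

The Cauchy–Schwarz inequality gives $\mathbb E_s|s\,a(s)|\le\beta+(1+\sqrt3)L_0\sigma\sqrt{p'}$. Average over $\zeta^\perp$ and use the concavity of the square root. □

Now set

$$c=\frac1{70\kappa},\qquad\rho=\min\Big[\delta,\ \frac\gamma L,\ \frac{c^2\varepsilon^2}{2^{14}LHN}\Big],\qquad\sigma=\frac{c\rho}{4\sqrt N},$$

$$\Lambda'=\ln\Big(2N\kappa\Big(1+\frac\Gamma\gamma+\frac\Gamma{L\delta}+\frac{H\Gamma}{L^2}\Big)\Big).$$

Then (4) holds. We estimate $\nabla^2f_\sigma$ from the piecewise quadratic model of Lukšan and Vlček. Null steps are counted as in Lemma 4.1 of Gebken and Ulbrich (2026).

**Lemma 5.3.** *Under (9), for every $z$, $O(m(\kappa^2+\Lambda'))$ oracle calls suffice to produce a random symmetric matrix $M$ with*

$$\|M\|\le L,\qquad\mathbb E\|M-\nabla^2f_\sigma(z)\|\le\varepsilon/4 .$$

**Proof.** Use Lemma 5.1 to find a point within $\rho/2$ of $P(z)$, and let $B$ be the closed ball of radius $\rho$ about it. Start a bundle with the quadratic Taylor polynomial returned at the centre of $B$.

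For a given bundle, let $\tilde\varphi$ be the maximum of its quadratics on $B$, and $+\infty$ outside $B$. Define $\tilde f,\tilde P,\tilde\Phi_z$ from $\tilde\varphi$ by (8). Since $\tilde\varphi+\frac L4|\cdot|^2$ is convex, $\nabla\tilde f$ is $L$-Lipschitz. A Taylor polynomial taken at a point of $B$ differs from its piece by at most $\tau=2H\rho^3$ on $B$. In particular, $\tilde\varphi\le\varphi+\tau$ on $B$.

Perform $n=\lceil m/c^2\rceil$ trials. In each trial, draw $z'=z+\sigma\zeta$ and call the oracle at $y=\tilde P(z')$. If $\varphi(y)>\tilde\varphi(y)+\tau$, add the new quadratic to the bundle and call the trial a null step. A null step cannot come from a piece already represented in the bundle, so there are at most $m$ null steps.

Suppose that a trial is not a null step and that $|z'-z|\le\rho/4$. Then $P(z')\in B$, and

$$\Phi_{z'}(y)\le\tilde\Phi_{z'}(y)+\tau\le\tilde\Phi_{z'}(P(z'))+\tau\le f(z')+2\tau .$$

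Strong convexity gives

$$|\nabla\tilde f(z')-\nabla f(z')|=L|y-P(z')|\le\beta,\qquad\beta=4\sqrt{LH\rho^3}.\tag{10}$$

Choose one trial uniformly, take the model in force just before it, and put $M=\nabla^2\tilde f_\sigma(z)$. This needs no further oracle calls. Let $p$ be the probability that (10) fails for this model at a fresh point $z'$. The event $|z'-z|>\rho/4$ has probability at most $c^2$, so $\mathbb Ep\le m/n+c^2\le2c^2$. Lemma 5.2 with $\psi=\tilde f-f$ and $L_0=2L$ yields

$$\mathbb E\|M-\nabla^2f_\sigma(z)\|\le\frac{16\sqrt{LH\rho N}}c+6\sqrt2\,Lc\le\frac\varepsilon8+\frac\varepsilon8 .\qquad\square$$

**Theorem 5.4.** *Let $\varphi$ satisfy (9) and $\varphi(x_0)-\inf\varphi\le\Delta$. There is a randomized method that returns a $(\gamma,\varepsilon,\delta)$-stationary point of the envelope (8) with probability at least $2/3$. Its expected number of oracle calls, null steps included, is*

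$$O\Big(m\Lambda'\frac{LD}{\gamma^2}+m\kappa^2(\kappa^2+\Lambda')\frac{D\ln(N+1)}{\varepsilon\delta^2}\Big).$$

**Proof.** Make an inexact run. In Step 1, use Lemma 5.1 with $r=\gamma/(8L)$. In Step 2, draw $\xi_t\sim\mathcal N(0,\Sigma_t)$, and let $G_t$ be the matrix of Lemma 5.3 at $y_t$.

Condition (i) is immediate. Condition (ii) follows from Lemma 2.2 for $F$, Lemma 5.3 and $\operatorname{tr}\Sigma_t\le1$. Condition (iii) holds with $\mu_t=\mathcal N(y_t,\sigma^2I)$. Apply Lemma 4.1 with tolerances $(\gamma/2,\varepsilon/13,\delta/5)$, and add the cost of the gradients to that of the $KT$ matrices. □

## 6. Worst-case examples

We return to the functions of Section 1. An oracle is *local* if its answer at a point is the same for any two functions that agree in a neighbourhood of that point. It may, for instance, return all derivatives that exist there.

Call $x$ *weakly $(\gamma,\varepsilon,\delta)$-stationary* if both of the following hold.

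* The convex hull of $\{\nabla f(y):|y-x|\le\delta\}$ contains a vector of norm at most $\gamma$.
* For every unit vector $u$ there is $W\in\mathcal H_\delta(x)$ with $u^{\mathrm T}Wu\ge-\varepsilon$.

This condition follows from (1), and also from the variants of (1) in which the gradients are aggregated. A lower bound for it thus applies to all of them.

Define

$$\vartheta(t)=\begin{cases}-t^2/2,&|t|\le1,\\(2-|t|)^2/2-1,&1\le|t|\le2,\\-1,&|t|\ge2.\end{cases}$$

Then $|\vartheta|\le1$, $|\vartheta'|\le1$, and $\vartheta'$ is $1$-Lipschitz. For $\tau\in[0,\infty)^N$ with $|\tau|^2\le1/200$, put

$$q_\tau(x)=\sum_{\tau_i>0}\tau_i^2\,\vartheta(x_i/\tau_i),\qquad\chi(x)=1+\vartheta\big((|x|-2)_+\big),\qquad w(x)=\tfrac12(|x|-1)_+^2,$$

and

$$f^\tau=\chi\,q_\tau+w .$$

Near the origin, coordinate $i$ has negative curvature up to the threshold $\tau_i$. The factor $\chi$ equals one for $|x|\le2$ and vanishes for $|x|\ge4$, so distant queries give no information about $\tau$.

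**Lemma 6.1.** *The function $f^\tau$ is piecewise-$C^2$, has a $3$-Lipschitz gradient, and satisfies $f^\tau(0)-\inf f^\tau\le1$. If $\tau_k=1/20$, then every weakly $(\frac1{10},\frac12,\frac1{40})$-stationary point $x$ satisfies $|x|<1.3$ and $|x_k|\ge1/40$.*

**Proof.** The gradients of $q_\tau$, $\chi$ and $w$ are $1$-Lipschitz. Moreover

$$|q_\tau|\le0.005,\qquad|\nabla q_\tau|\le0.071,\qquad0\le\chi\le1,\qquad|\nabla\chi|\le1 .$$

The first assertions follow, and $|\nabla(\chi q_\tau)|\le0.076$.

If $|x|\ge1.3$ and $|y-x|\le1/40$, then

$$\nabla f^\tau(y)^{\mathrm T}x/|x|\ge0.3-0.025-0.076>1/10 .$$

So the gradient condition fails at $x$.

Suppose that $|x|<1.3$ and $|x_k|<1/40$. On a neighbourhood of the closed ball of radius $1/40$ about $x$ we have $|y|<4/3$, $|y_k|<1/20$ and $\chi=1$. There $\partial_k^2q_\tau=-1$. Also $\partial_k^2w=0$ for $|y|<1$, while for $|y|>1$

$$\partial_k^2w(y)\le\frac{y_k^2}{|y|^2}+1-\frac1{|y|}\le\frac1{400}+\frac14 .$$

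Hence $W_{kk}\le-0.7$ for every $W\in\mathcal H_{1/40}(x)$, and the matrix condition fails. □

**Theorem 6.2.** *Let $n\ge4$ and $N\ge2(25600n^2)^n$. There is a finitely supported distribution of piecewise-$C^2$ functions on $\mathbb R^N$, with $L=3$, $\Delta=1$ and $x_0=0$, having the following property. Every randomized method that makes fewer than $n$ calls to a local oracle returns a weakly $(\frac1{10},\frac12,\frac1{40})$-stationary point with probability at most $1/4$.*

*Consequently, a method that succeeds with probability at least $2/3$ on every function of this class needs $\Omega(\log N/\log\log N)$ expected calls in the worst case.*

**Proof.** Put $b=25600n^2$ and $a_j=(400nb^j)^{-1/2}$ for $0\le j\le n$. Take a vector with one entry $1/20$, with $b^j$ entries equal to $a_j$ for each $j=1,\dots,n$, and with all remaining entries zero. Let $\tau$ be a uniformly random permutation of it. Then $|\tau|^2=1/200$. Let $k$ be the position of the entry $1/20$.

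By fixing its random choices, we may assume that the method is deterministic. We may also assume that it queries $x^1,\dots,x^{n-1}$ and returns $x^n$. Let $A_t$ be the event that $t$ is the first index for which

$$|x^t|\le4\quad\text{and}\quad|x_k^t|\ge a_{n-t}.$$

Since $a_0\le1/40$, Lemma 6.1 shows that success implies one of $A_1,\dots,A_n$.

Fix $t$, put $j=n-t+1$, and let $\tau'$ be obtained from $\tau$ by replacing $\tau_k$ with $a_j$. On $A_t$, each query with index $s<t$ satisfies either $|x^s|>4$ or $|x_k^s|<a_{n-s}\le a_j$. In both cases $f^\tau$ and $f^{\tau'}$ agree near $x^s$. By induction on $s$, the point $x^t$ therefore equals the $t$th point $x'$ produced when the method is run on $f^{\tau'}$. Hence

$$\Pr(A_t)\le\Pr\big(|x'|\le4,\ |x_k'|\ge a_{j-1}\big).$$

The point $x'$ depends only on $\tau'$. Given $\tau'$, the index $k$ is uniform among the $b^j+1$ positions carrying the value $a_j$. A vector of norm at most $4$ has at most $16/a_{j-1}^2=6400nb^{j-1}$ coordinates of modulus at least $a_{j-1}$. Therefore

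$$\Pr(A_t)\le\frac{6400n}b=\frac1{4n}.$$

Summation over $t$ proves the first assertion.

Now consider a method with success probability at least $2/3$. Applying the first assertion to its truncation shows that it makes at least $n$ calls with probability at least $2/3-1/4=5/12$. The largest admissible $n$ is $(\frac12+o(1))\ln N/\ln\ln N$. □

For the constants of Theorem 6.2, the complexity thus lies between $\log N/\log\log N$ and $\log N$, up to constant factors. We have not closed this gap, and we do not claim that the powers of $\varepsilon$ and $\delta$ in the upper bounds are optimal. We also leave open whether polylogarithmic dependence on $N$ is possible for general nondifferentiable functions, with neither a proximal map nor a bound on the number of pieces.
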